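# Low-Rank Adaptation Without the $n/r$ Slowdown Under Effectively Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis shows that Low-Rank Adaptation (LoRA) with an Equiangular Tight Frame (ETF) converges when the gradient rows are effectively $s$-sparse. For rank $r$ and an $m\times n$ layer, its rate is at least $n/r$ times slower than that of full fine-tuning. We ask whether this slowdown is necessary. For $L$-smooth losses whose gradients have this sparsity at every point, we show that it is not. With a frozen ETF of coherence $\delta$, where $s<1+1/\delta$, a larger learning rate gives the guarantee of full gradient descent up to the factor $1/(1-\theta^2)$, where $\theta=s\delta/(1+\delta)$. With resampled random adapters of any rank, $O\big((1+\frac{s\log(en/s)}{r})\lceil L\Delta/\varepsilon^2\rceil\big)$ updates reach gradient norm $\varepsilon$ in expectation from an initial loss gap $\Delta$. We prove a matching lower bound for zero-respecting rank-$r$ methods, including those that see the full gradient. It holds when $s$ and $L\Delta/\varepsilon^2$ exceed absolute constants and $m\ge n\ge(sL\Delta/\varepsilon^2)^4$.

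## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a weight matrix $W_0\in\mathbb R^{m\times n}$ by adding a product $BA$, where $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. After the scaling factor is absorbed into the learning rate $\eta$, a gradient step on $B$ takes the form

$$W_{t+1}=W_t-\eta\,\nabla f(W_t)A_t^\top A_t. \tag{1}$$

The paper *Towards Understanding the Dynamics of Low-Rank Adaptation*, cited below as [ETF], studies gradients with *$s$-effective freedom*: each row $g$ satisfies $\|g\|_1\le\sqrt s\,\|g\|_2$. It takes $A_t$ to be an ETF, whose unit columns have pairwise inner products $\pm\delta$ with $\delta=\sqrt{(n-r)/(r(n-1))}$. For $s<1+1/\delta$, it proves

$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|^2\le\frac nr\cdot\frac{2L\Delta}{(1-(s-1)\delta)\,T}. \tag{2}$$

The factor $n/r$ appears because the projection retains only about a fraction $r/n$ of the gradient energy. Enlarging the step seems no remedy, since the loss can have curvature $L$ inside the row space of $A_t$. This raises the question: *under effective freedom, how much slower than full fine-tuning must a rank-$r$ method be?*

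Our answer uses the fact that effective freedom restricts the normal vector of every level set of the loss. A long displacement that is spread over many coordinates is almost tangent to each level set that it crosses, so it changes the loss very little. For smooth losses with $s$-effective freedom at every point, we obtain the following results.

- A displacement changes the loss no more than some displacement whose Euclidean length is a weaker, sparse norm of the original (Lemma 3.3).
- With a frozen ETF, the factor $n/r$ in (2) can be removed throughout the range $s<1+1/\delta$. A frozen random matrix of rank $O(s\log(en/s))$ is within a constant factor of the full gradient descent guarantee, with high probability (Theorem 3.5 and Corollary 3.6).
- With resampled random matrices, the slowdown is $O(1+s\log(en/s)/r)$ at every rank, also for stochastic gradients (Theorem 3.7).
- For exact gradients, this order is optimal among zero-respecting rank-$r$ methods, provided that $s\ge81$, that $L\Delta/\varepsilon^2$ exceeds an absolute constant, and that $m\ge n\ge(sL\Delta/\varepsilon^2)^4$ (Theorem 3.9).

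## 2. Related Works

Hao et al. (2024) interpreted (1) as gradient compression and proposed resampling $A_t$. Kalajdzievski (2023) studied how the scale of the update should depend on the rank. For general smooth losses, convergence bounds for random subspace methods carry the ratio of the ambient dimension to the subspace dimension (Kozak et al., 2020; Malinovsky et al., 2024). This dependence can be improved under spectral assumptions on the curvature (Malladi et al., 2023; Omiya et al., 2026).

Sparse gradients have been studied mainly in zeroth-order optimization. Cai et al. (2022) and Qiu & Tong (2024) obtain logarithmic and doubly logarithmic dependence on the dimension by recovering the large gradient coordinates at each step. Balasubramanian & Ghadimi (2018) proposed that plain zeroth-order SGD adapts to sparsity through its step size alone, which is the closest earlier idea to ours. Section 4 compares these results with ours.

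## 3. Our Work

Vectors are rows, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $1\le s\le n$. Throughout, $\Delta\ge f(W_0)-f^\star$.

**Assumption 3.1 (Smoothness).** The loss $f:\mathbb R^{m\times n}\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star=\inf f>-\infty$.

**Assumption 3.2 (Effective freedom).** For every $W$, every row $g$ of $\nabla f(W)$ satisfies $\|g\|_1\le\sqrt s\,\|g\|$.

The gradients may be dense, and their large coordinates may vary with the row and with $W$. We say that $f$ satisfies the *PL-condition* with constant $\mu>0$ if $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere.

### 3.1. The Loss Along Dense Directions

Define

$$\mathcal D_s=\{y:\|y\|\le1,\ \|y\|_1\le\sqrt s\},\qquad |v|_s=\max_{y\in\mathcal D_s}\langle y,v\rangle .$$

This is a norm, and $\|v\|_\infty\le|v|_s\le\|v\|$. For a matrix $N$ with rows $N_i$, put $|N|_s=(\sum_i|N_i|_s^2)^{1/2}$. Assumption 3.2 and the Cauchy–Schwarz inequality give

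$$|\langle\nabla f(W),N\rangle|\le\|\nabla f(W)\|\,|N|_s\quad\text{for all }W,N. \tag{3}$$

The next lemma turns this infinitesimal bound into a bound for displacements of any length.

**Lemma 3.3.** Under Assumptions 3.1 and 3.2, for all $W,N$ and $\rho=|N|_s$,

$$\min_{\|U\|\le\rho}f(W+U)\le f(W+N)\le\max_{\|U\|\le\rho}f(W+U).$$

This is a mean value inequality of the multidirectional kind introduced by Clarke & Ledyaev (1994). It yields the following substitutes for the usual smoothness inequalities.

**Lemma 3.4.** Under Assumptions 3.1 and 3.2, let $G=\nabla f(W)$ and $\rho=|N|_s$. For every $V$,

$$f(W+V+N)\le f(W)+\langle G,V\rangle+\rho\|G\|+\tfrac L2(\|V\|+\rho)^2, \tag{4}$$

$$\|\nabla f(W+N)-G\|^2\le12L\rho\|G\|+9L^2\rho^2. \tag{5}$$

Both lemmas are proved in Appendix A.1. Neither involves the Euclidean length of $N$.

### 3.2. Convergence with a Frozen Matrix

For $A\in\mathbb R^{r\times n}$, define

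$$\theta_s(A)=\max_{y,z\in\mathcal D_s}y\,(I-A^\top A)\,z^\top .$$

**Theorem 3.5.** Under Assumptions 3.1 and 3.2, suppose that $\theta_s(A)\le\theta<1$. Run (1) with $A_t=A$ and $\eta=1/L$. Then

$$f(W_{t+1})\le f(W_t)-\frac{1-\theta^2}{2L}\|\nabla f(W_t)\|^2,
\qquad
\frac1T\sum_{t<T}\|\nabla f(W_t)\|^2\le\frac{2L\Delta}{(1-\theta^2)T}.$$

If the PL-condition also holds, then $f(W_t)-f^\star\le\big(1-(1-\theta^2)\mu/L\big)^t\Delta$.

**Corollary 3.6.** Theorem 3.5 applies in both of the following cases.

1. $A=X/\sqrt{1+\delta}$, where $X$ has unit columns with pairwise inner products at most $\delta$ in absolute value, and $s<1+1/\delta$. Here $\theta=s\delta/(1+\delta)$. In particular, $X$ may be an ETF.
2. $\sqrt r\,A$ has independent standard Gaussian or uniform $\pm1$ entries, $\theta\in(0,1)$, and $r\ge C\theta^{-2}s\log(en/s)$. This case holds with probability at least $1-2e^{-\theta^2r/C}$, where $C$ is an absolute constant.

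The proofs are in Appendix A.2. For an ETF, the update has the same direction as in [ETF] and is $n/(r(1+\delta))$ times longer. Since

$$\frac1{1-\theta^2}\le\frac{1+\delta}{1-(s-1)\delta},$$

the factor $n/r$ in (2) is replaced by at most $1+\delta$. As $s\delta\to0$, the bound tends to the standard bound $2L\Delta/T$ for full gradient descent, including its constant.

**Remark.** These steps can lie far outside the classical stability range. Consider the sparsemax loss (Martins & Astudillo, 2016)

$$f(w)=\max_p\big\{\langle p,w\rangle-\tfrac12\|p\|^2\big\}-w_1+\tfrac12,$$

where $p$ ranges over probability vectors. It is nonnegative and $1$-smooth, with gradient $p-e_1$ at the maximizing $p$. Since $\|p-e_1\|_1=2(1-p_1)\le2\|p-e_1\|$, Assumption 3.2 holds with $s=4$.

Its Hessian at $0$ is $I-\mathbf 1^\top\mathbf 1/n$, which has trace $n-1$. For an ETF with $r\ge2$, the function $B\mapsto f(BA)$ therefore has smoothness constant $n/(r(1+\delta))$. Nevertheless, if $\delta<1/3$, gradient descent on $B$ with learning rate $1$ satisfies Theorem 3.5.

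### 3.3. Convergence at Every Rank

We now allow any rank and noisy gradients. Let $\widehat G_t$ satisfy, conditionally on the past,

$$\mathbb E\,\widehat G_t=\nabla f(W_t),\qquad\mathbb E\|\widehat G_t-\nabla f(W_t)\|^2\le\sigma^2.$$

The noise need not be sparse.

> **Algorithm 1: LoRA with resampling.** At round $t$:
>
> 1. Draw $A_t$ independently of the past and of $\widehat G_t$, so that $\sqrt r\,A_t$ has independent standard Gaussian or uniform $\pm1$ entries.
> 2. Set $B_t=-\eta\,\widehat G_tA_t^\top$.
> 3. Set $W_{t+1}=W_t+B_tA_t$.

This is the usual resampled update, and it uses the gradient only through $\widehat G_tA_t^\top$. Put

$$\Lambda=1+\frac{s\log(en/s)}r .$$

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, let $\varepsilon>0$ and set

$$\tau=\lceil6000\Lambda(1+\sigma^2/\varepsilon^2)\rceil,\qquad\eta=\frac1{1000L\tau}.$$

For every positive integer $J\ge3000L\Delta/\varepsilon^2$, Algorithm 1 satisfies

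$$\frac1J\sum_{j<J}\mathbb E\|\nabla f(W_{j\tau})\|^2\le\varepsilon^2 .$$

If $\sigma=0$ and the PL-condition holds, then $\mathbb Ef(W_{j\tau})-f^\star\le(1-\mu/(750L))^j\Delta$.

The proof is in Appendix A.3. The number of rounds is $O\big(\Lambda(1+\sigma^2/\varepsilon^2)\lceil L\Delta/\varepsilon^2\rceil\big)$, which is $\Lambda$ times the standard bound for full SGD. The proof establishes descent over windows of $\tau$ rounds, within which the projection errors cancel in the norm $|\cdot|_s$.

### 3.4. A Matching Lower Bound

We adapt the zero-respecting model of Carmon et al. (2020) to matrices.

**Definition 3.8.** A sequence $(W_t)$ is a *zero-respecting rank-$r$ sequence* for $f$ if, for every $t$:

- $W_{t+1}-W_t$ has rank at most $r$;
- its $(i,j)$ entry is nonzero only if row $i$ or column $j$ of some $\nabla f(W_u)$ with $u\le t$ is nonzero.

This includes all updates $\nabla f(W_t)M_t$ and $M_t\nabla f(W_t)$ with $\operatorname{rank}M_t\le r$, even when $M_t$ is chosen with complete knowledge of $f$. It thus covers Algorithm 1 with $\sigma=0$, both branches of the prototypical algorithm of [ETF], and SVD projections as in GaLore (Zhao et al., 2024). With $2r$ in place of $r$, it also covers training both LoRA factors by gradient descent or Adam, with exact gradients and without weight decay.

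**Theorem 3.9.** There are absolute constants $c,C>0$ such that the following holds. Suppose that

$$s\ge81,\qquad L\Delta/\varepsilon^2\ge C,\qquad d:=\min(m,n)\ge(sL\Delta/\varepsilon^2)^4 .$$

For every $W_0$, there is a loss satisfying Assumptions 3.1 and 3.2, with $f(W_0)-f^\star\le\Delta$, such that:

1. $\|\nabla f(W)\|>\varepsilon$ whenever $\operatorname{rank}(W-W_0)<c\,s\log d$.
2. For every $r\ge1$, every zero-respecting rank-$r$ sequence has $\|\nabla f(W_t)\|>\varepsilon$ for all

$$t<c\Big(1+\frac{s\log d}r\Big)\frac{L\Delta}{\varepsilon^2}.$$

The proof is in Appendix A.4. When $m\ge n$, the hypotheses give $\log d\asymp\log(en/s)$. In this regime, Theorems 3.7 and 3.9 show that the worst-case number of zero-respecting rank-$r$ updates is

$$\Theta\Big(\Big(1+\frac{s\log(en/s)}r\Big)\frac{L\Delta}{\varepsilon^2}\Big).$$

Choosing the subspace from the full gradient therefore gains at most a constant factor in this worst case. Part 1 shows that, for constant $\theta$, the rank in Corollary 3.6(2) also has the optimal order.

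## 4. Discussion with Related Works

The analysis in [ETF] bounds the progress of a step by the energy of the projected gradient. Theorem 3.5 shows that progress can be about $n/r$ times larger than this bound.

Our argument uses effective freedom away from the iterates, whereas the proof of (2) needs it only at the iterates. Sparsity at the current point alone cannot give our descent inequality. For example, $f(w)=\frac L2\|w-e_1\|^2$ has a $1$-sparse gradient at $0$, but no move in the row space of an ETF removes more than a fraction $r/n$ of its value.

Balasubramanian & Ghadimi (2018) state an $O((s\log n)^2/\varepsilon^4)$ bound for plain zeroth-order SGD with exactly sparse gradients. Cai et al. (2022) report that this analysis requires the support to be the same at every point. For $m=r=1$, Theorem 3.7 proves the proposed adaptation to sparsity when the oracle returns stochastic directional derivatives. It allows dense gradients with moving large coordinates, and its dimension factor is $s\log(en/s)$ under Euclidean smoothness and variance bounds.

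The recovery methods of Cai et al. (2022) and Qiu & Tong (2024) move along a reconstructed gradient. Applied row by row, they generally produce updates of rank larger than $r$, so they do not give convergence bounds for LoRA. Bounds based on a small Hessian trace do not imply our results either, as the sparsemax example shows.

## 5. Conclusion

For smooth losses with $s$-effective freedom everywhere, LoRA with a suitable learning rate and resampling loses at most a factor $O(1+s\log(en/s)/r)$ against the standard guarantee for full fine-tuning. This factor is optimal in the regime of Theorem 3.9 with $m\ge n$. With a frozen ETF, the factor tends to one as $s\delta\to0$. Our upper bounds concern gradient descent and SGD, and we have not tested Assumption 3.2 on language models.

## A. Theoretical Results

### A.1. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Fix $\zeta>0$ and solve

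$$Y(0)=W+N,\qquad Y'=-N+\rho\,\frac{\nabla f(Y)}{\sqrt{\|\nabla f(Y)\|^2+\zeta^2}} .$$

The vector field is globally Lipschitz, so the solution exists on $[0,1]$. Its second term has norm at most $\rho$. Hence $Y(1)=W+U$ with $\|U\|\le\rho$.

Write $x=\|\nabla f(Y)\|$. By (3) and the inequality $x^2/\sqrt{x^2+\zeta^2}\ge x-\zeta$,

$$\frac{d}{dt}f(Y)\ge-\rho x+\rho(x-\zeta)=-\rho\zeta .$$

Thus $f(W+N)\le\max_{\|U\|\le\rho}f(W+U)+\rho\zeta$. Letting $\zeta\to0$ gives the upper bound. The same argument applied to $-f$ gives the lower bound. ∎

*Proof of Lemma 3.4.* Apply Lemma 3.3 at $W+V$, and bound $f(W+V+U)$ by smoothness at $W$. This gives (4).

Put $G'=\nabla f(W+N)$. Smoothness at $W+N$, the lower bound in Lemma 3.3, and smoothness at $W$ give

$$f(W+N+V)\ge f(W)-\rho\|G\|-\tfrac L2\rho^2+\langle G',V\rangle-\tfrac L2\|V\|^2 .$$

Compare this with (4), using $(\|V\|+\rho)^2\le2\|V\|^2+2\rho^2$:

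$$\langle G'-G,V\rangle-\tfrac{3L}2\|V\|^2\le2\rho\|G\|+\tfrac{3L}2\rho^2 .$$

Taking $V=(G'-G)/(3L)$ proves (5). ∎

### A.2. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Let $G=\nabla f(W_t)$. Then

$$W_{t+1}=W_t-G/L+N,\qquad N=G(I-A^\top A)/L.$$

Each row $g$ of $G$ lies in $\|g\|\mathcal D_s$, so $|N|_s\le\theta\|G\|/L$. By Lemma 3.3, there is a $U$ with $\|U\|\le\theta\|G\|/L$ such that

$$
\begin{aligned}
f(W_{t+1})&\le f(W_t-G/L+U)\\
&\le f(W_t)+\langle G,U-G/L\rangle+\tfrac L2\|U-G/L\|^2\\
&=f(W_t)-\tfrac1{2L}\|G\|^2+\tfrac L2\|U\|^2 .
\end{aligned}
$$

This proves the descent inequality. Summing it gives the averaged bound, and inserting the PL-condition gives the linear rate. ∎

*Proof of Corollary 3.6.* In case 1, every entry of $I-A^\top A$ has absolute value at most $\delta/(1+\delta)$. For $y,z\in\mathcal D_s$, we have $\|y\|_1\|z\|_1\le s$. Therefore $\theta_s(A)\le s\delta/(1+\delta)$.

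In case 2, $\mathcal D_s$ lies in twice the convex hull of the $\lceil s\rceil$-sparse unit vectors (Plan & Vershynin, 2013, Lemma 3.1). Hence $\theta_s(A)$ is at most four times the restricted isometry constant of $A$ of order $k=\min(2\lceil s\rceil,n)$. That constant is at most $\theta/4$ with probability at least $1-\beta$ when

$$r\ge C'\theta^{-2}\big(k\log(en/k)+\log(2/\beta)\big),$$

where $C'$ is absolute (Foucart & Rauhut, 2013, Theorem 9.2). This gives the claim. ∎

### A.3. Proof of Theorem 3.7

Write $G_i=\nabla f(W_i)$ and $Z_i=\widehat G_iA_i^\top A_i-G_i$.

**Lemma A.1.** For every $t$,

$$\mathbb E\Big|\sum_{i<t}Z_i\Big|_s^2\le44\Lambda\sum_{i<t}\big(\mathbb E\|G_i\|^2+\sigma^2\big).$$

*Proof.* Put $\kappa=s\log(en/s)\ge1$ and $p=2\log(en/s)\ge2$. Interpolating between $\ell_1$ and $\ell_2$ and applying Hölder's inequality gives

$$|v|_s^2\le s^{1-2/p}\|v\|_p^2 .$$

The choice of $p$ ensures that $(p-1)s^{1-2/p}n^{2/p}\le2e\kappa$.

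We use the smoothness inequality behind Nemirovski's inequality (see Dümbgen et al., 2010). For a fixed vector $x$ and a centered random vector $h$,

$$\mathbb E\|x+h\|_p^2\le\|x\|_p^2+(p-1)\mathbb E\|h\|_p^2. \tag{6}$$

We first show that

$$\mathbb E\Big|\sum_{i<t}\widehat G_i(A_i^\top A_i-I)\Big|_s^2\le\frac{22\kappa}r\sum_{i<t}\mathbb E\|\widehat G_i\|^2. \tag{7}$$

It suffices to treat one row. If $g$ is that row of $\widehat G_i$, then round $i$ contributes $r$ martingale increments $(\langle g,a\rangle a-g)/r$, one for each row $a$ of $\sqrt r\,A_i$.

*Sign entries.* Here $\|a\|_p=n^{1/p}$ and $\mathbb E\langle g,a\rangle^2=\|g\|^2$ for fixed $g$. Thus

$$\mathbb E\|\langle g,a\rangle a-g\|_p^2\le4n^{2/p}\|g\|^2 .$$

Iterating (6) proves (7), with the constant $8e<22$.

*Gaussian entries.* For $g\ne0$, put $u=g/\|g\|$ and $\xi=\langle u,a\rangle$. Let $\xi'$ be an independent standard Gaussian variable. Then $\gamma=a+(\xi'-\xi)u$ is a standard Gaussian vector independent of $\xi$, and

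$$\langle g,a\rangle a-g=(\xi^2-1-\xi\xi')g+\|g\|\xi\gamma .$$

The first term is centered and has Euclidean second moment $3\|g\|^2$. We bound the sum of these terms by martingale orthogonality and $|\cdot|_s\le\|\cdot\|$.

For the second term, we use that for fixed $x$ and a scalar $\lambda$,

$$\mathbb E\|x+\lambda\gamma\|_p^2\le\|x\|_p^2+(p-1)n^{2/p}\lambda^2 .$$

To see this, apply (6) successively to $M$ independent sign vectors scaled by $\lambda/\sqrt M$. Then let $M\to\infty$, using the central limit theorem and Fatou's lemma. Iterating this inequality, conditionally on $g$ and $\xi$ at each increment, bounds the sum of the second terms. Together the two parts give (7), since $2(3+2e\kappa)\le22\kappa$.

Finally, orthogonality gives $\mathbb E|\sum_{i<t}(\widehat G_i-G_i)|_s^2\le t\sigma^2$. Also $\mathbb E\|\widehat G_i\|^2\le\mathbb E\|G_i\|^2+\sigma^2$. Combine these with (7), using $|X+Y|_s^2\le2|X|_s^2+2|Y|_s^2$. ∎

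*Proof of Theorem 3.7.* Consider one window of $\tau$ rounds. Condition on the history before it, and index its iterates as $W_0,\dots,W_\tau$. Put $b=\max(\|G_0\|,\varepsilon)$ and

$$N_t=W_t-W_0+\eta tG_0=-\eta\sum_{i<t}(G_i-G_0)-\eta\sum_{i<t}Z_i .$$

We prove by induction on $t\le\tau$ that

$$\big(\mathbb E|N_t|_s^2\big)^{1/2}\le\frac b{4000L},\qquad\big(\mathbb E\|G_t-G_0\|^2\big)^{1/2}\le\frac b8. \tag{8}$$

Both bounds hold at $t=0$. Suppose that they hold before time $t$. Then $\mathbb E\|G_i\|^2\le2b^2$ for $i<t$, so Lemma A.1 gives

$$\mathbb E\Big|\sum_{i<t}Z_i\Big|_s^2\le88\Lambda\tau(1+\sigma^2/\varepsilon^2)b^2\le(\tau b/8)^2 .$$

By Minkowski's inequality, $(\mathbb E|N_t|_s^2)^{1/2}\le\eta\tau b/4$. This is the first bound in (8).

It follows that $(\mathbb E|W_t-W_0|_s^2)^{1/2}\le b/(800L)$. Applying (5) with $N=W_t-W_0$ yields

$$\mathbb E\|G_t-G_0\|^2\le\Big(\frac{12}{800}+\frac9{800^2}\Big)b^2\le\frac{b^2}{64}.$$

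This completes the induction.

Now apply (4) with $V=-G_0/(1000L)$ and $N=N_\tau$. Using (8) and $b^2\le\|G_0\|^2+\varepsilon^2$, we get

$$\mathbb Ef(W_\tau)-f(W_0)\le\frac{-\|G_0\|^2+b^2/4+b^2/1280}{1000L}\le-\frac{2\|G_0\|^2-\varepsilon^2}{3000L}. \tag{9}$$

Summing over $J$ windows gives

$$2\sum_{j<J}\mathbb E\|\nabla f(W_{j\tau})\|^2\le3000L\Delta+J\varepsilon^2\le2J\varepsilon^2 .$$

If $\sigma=0$, then $\tau$ and $\eta$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ in (9) and applying the PL-condition gives the linear rate. ∎

### A.4. Proof of Theorem 3.9

We construct a block on which progress requires high rank, and then force the method to work through many such blocks in order. The first step uses the packing argument familiar from Gelfand widths (Foucart & Rauhut, 2013, Chapter 10). The second follows the chain idea of Carmon et al. (2020).

Set

$$k=\lfloor s/81\rfloor,\qquad q=\lfloor d^{3/8}\rfloor,\qquad R=\Big\lfloor\frac k{14}\log\frac q{4k}\Big\rfloor .$$

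We may assume $C\ge1$, so that $s\le d^{1/4}$. Then $q\ge9$, $q/(4k)\ge d^{1/8}$ and $R\le q$. Moreover, for an absolute constant $c_0>0$,

$$R+1\ge c_0\,s\log d. \tag{10}$$

**Step 1: one row.** Let $z=\mathbf 1_S/\sqrt k\in\mathbb R^q$, where $|S|=k$. Define

$$\mathcal Y_z=\{y\in9\mathcal D_k:\langle y,z\rangle=1\},\qquad
\psi_z(w)=\min_{y\in\mathcal Y_z}\Big\{\langle y,w\rangle+\frac{\|y-z\|^2}{160}\Big\}.$$

The set $\mathcal Y_z$ is compact and convex, and it contains $z$. Each $y\in\mathcal Y_z$ satisfies

$$1\le\|y\|\le9,\qquad\|y\|_1\le9\sqrt k\le\sqrt s\,\|y\|. \tag{11}$$

The unique minimizer is the Euclidean projection of $z-80w$ onto $\mathcal Y_z$, and it equals $\nabla\psi_z(w)$. Hence $\psi_z(0)=0$, the function $\psi_z$ is $9$-Lipschitz, and $\nabla\psi_z$ is $80$-Lipschitz. We claim that

$$\psi_z(w)>\tfrac12\quad\Longrightarrow\quad|v-z|_k<\tfrac14\ \text{ for some scalar multiple }v\text{ of }w. \tag{12}$$

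Indeed, $\|y-z\|^2=\|y\|^2-1\le80$ on $\mathcal Y_z$. So $\psi_z(w)>1/2$ forces $\langle y,w\rangle>0$ for all $y\in\mathcal Y_z$. Put $v=w/\langle z,w\rangle$. For any $u\in\mathcal D_k$, the vector $y=z-4(u-\langle u,z\rangle z)$ lies in $\mathcal Y_z$. Therefore

$$0<\langle y,v\rangle=1-4\langle u,v-z\rangle,$$

which proves (12).

**Step 2: one block.**

**Lemma A.2.** There are vectors $z_1,\dots,z_{q^2}$ of the above form with the following property. If a $q^2\times q$ matrix has rows $w_i$, and $\psi_{z_i}(w_i)>1/2$ for at least half of the indices $i$, then its rank exceeds $R$.

*Proof.* The case $R=0$ follows from $\psi_z(0)=0$. Assume that $R\ge1$.

There are at least $(q/4k)^{k/2}$ subsets of $\{1,\dots,q\}$ of size $k$ whose pairwise intersections have size less than $k/2$ (Foucart & Rauhut, 2013, Lemma 10.12). Let $\mathcal Z$ be the set of their normalized indicator vectors. Then $|\mathcal Z|\ge e^{7R}>432^R$. For distinct $z,z'\in\mathcal Z$ with supports $S,S'$, testing against the normalized indicator of $S\setminus S'$ gives $|z-z'|_k>1/\sqrt2$.

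Say that a subspace *captures* $z$ if it contains a point within $|\cdot|_k$-distance $0.3$ of $z$. Such points have norm at most $1.3$. Points belonging to distinct elements of $\mathcal Z$ are more than $0.1$ apart. Comparing the volumes of balls of radii $0.05$ and $1.35$ shows that a subspace of dimension at most $R$ captures at most $27^R$ elements of $\mathcal Z$.

Take a Euclidean $1/(25q)$-net of the unit sphere of $\mathbb R^q$, of size at most $(1+50q)^q\le2^{q^2}$. Let $\mathcal E$ be the family of spans of $R$-tuples of net points. Choose the $z_i$ independently and uniformly from $\mathcal Z$. The probability that some member of $\mathcal E$ captures $z_i$ for at least half of the indices is at most

$$2^{q^2R}\,2^{q^2}\Big(\frac{27^R}{|\mathcal Z|}\Big)^{q^2/2}\le\Big(\frac{432^R}{|\mathcal Z|}\Big)^{q^2/2}<1 .$$

Fix a choice for which this does not occur.

Suppose that a matrix as in the statement has rank at most $R$. Its rows lie in the span of $R$ orthonormal vectors. By (12), for at least half of the indices, this span contains a vector $v_i$ with $|v_i-z_i|_k<1/4$. We have $\|v_i\|\le\sqrt q\,|v_i|_k\le\frac54\sqrt q$. So the coefficients of $v_i$ in the orthonormal basis have $\ell_1$ norm at most $\frac54\sqrt{Rq}\le\frac54q$.

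Replace each basis vector by a nearest net point. This moves each $v_i$ by at most $1/20$. The resulting member of $\mathcal E$ captures all the corresponding $z_i$, a contradiction. ∎

**Step 3: the chain.** Fix three smooth functions on $\mathbb R$ with bounded first and second derivatives:

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\Phi$ is nondecreasing, takes values in $[0,4]$, and has $\Phi'=1$ on $[-1,1]$.
- $H$ is nonincreasing, vanishes on $[0,\infty)$, and has $H'=-1$ on $(-\infty,-1]$.

Let $K$ be an integer with $1\le K\le d^{1/4}$. Since $Kq^2\le d$, an $m\times n$ matrix $W$ contains $K$ blocks of size $q^2\times q$ with pairwise disjoint rows and columns. Let $w_{ji}$ be row $i$ of block $j$, and put

$$x_{ji}=\psi_{z_i}(q\,w_{ji}),\qquad P_j=\frac1{q^2}\sum_i\Gamma(x_{ji}),\qquad Q_j=\frac1{q^2}\sum_i\Phi(x_{ji}).$$

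With $P_0=1$ and $Q_{K+1}=0$, define

$$F(W)=\sum_{j=1}^K\Big(\frac1{q^2}\sum_iH(x_{ji})-\Gamma(P_{j-1})\,Q_j\Big).$$

Then $F(0)\le0$ and $F\ge-4K$. The gradient vanishes outside the blocks. Inside them,

$$\nabla_{w_{ji}}F=-\frac{a_{ji}\,y_{ji}}q,\qquad y_{ji}=\nabla\psi_{z_i}(q\,w_{ji})\in\mathcal Y_{z_i},$$

where

$$a_{ji}=-H'(x_{ji})+\Gamma(P_{j-1})\Phi'(x_{ji})+\Gamma'(P_j)\Gamma'(x_{ji})Q_{j+1}. \tag{13}$$

All three terms in (13) are nonnegative. By (11), $F$ satisfies Assumption 3.2. We verify four further properties.

*(a) $F$ is $L_0$-smooth for an absolute constant $L_0\ge1$.* For two matrices $W,W'$, put

$$d_{ji}=q\|w_{ji}-w'_{ji}\|,\qquad d_j^2=q^{-2}\sum_id_{ji}^2,\qquad d_0=d_{K+1}=0.$$

Then $\sum_jd_j^2\le\|W-W'\|^2$. The quantities $x_{ji}$ and $y_{ji}$ change by $O(d_{ji})$. By Cauchy–Schwarz, $P_j$ and $Q_j$ change by $O(d_j)$. The vectors $y_{ji}$ and all factors in (13) are bounded, so

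$$\|a_{ji}y_{ji}-a'_{ji}y'_{ji}\|=O(d_{ji}+d_{j-1}+d_j+d_{j+1})$$

with absolute constants. Squaring, dividing by $q^2$ and summing over $i,j$ proves (a).

*(b) If $P_K\le1/2$, then $\|\nabla F\|>1/2$.* Take the first $j$ with $P_j<3/4$. Then $\Gamma(P_{j-1})=1$, and more than a quarter of the indices $i$ have $x_{ji}<3/4$. For these indices, $a_{ji}\ge-H'(x_{ji})+\Phi'(x_{ji})\ge1$. Since $\|y_{ji}\|\ge1$, we get $\|\nabla F\|^2>1/4$.

*(c) If block $j$ has rank at most $R$, then $P_j\le1/2$.* This follows from Lemma A.2, applied to $q$ times the block.

*(d) If block $j$ is zero and $P_{j-1}\le1/2$, then every row and column of $\nabla F$ through block $j$ is zero.* Here $x_{ji}=0$ and $\Gamma(P_{j-1})=0$, so every term in (13) vanishes.

**Step 4: scaling and counting rounds.** Take $C=16L_0$ and set

$$K=\Big\lfloor\frac{L\Delta}{16L_0\varepsilon^2}\Big\rfloor,\qquad\beta=\frac{2L_0\varepsilon}L,\qquad f(W)=\frac{L\beta^2}{L_0}\,F\Big(\frac{W-W_0}\beta\Big).$$

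The hypotheses give $1\le K\le d^{1/4}$. The loss $f$ satisfies both assumptions, and

$$f(W_0)-f^\star\le16KL_0\varepsilon^2/L\le\Delta,\qquad\nabla f(W)=2\varepsilon\,\nabla F\big((W-W_0)/\beta\big).$$

From now on, evaluate $P_j$ at $(W-W_0)/\beta$. Part 1 of the theorem follows from (b), (c) and (10).

For part 2, put $\ell=\lceil(R+1)/r\rceil$. We show by induction on $j$ that $P_j\le1/2$ at all times $t<j\ell$. For $j=0$ there is nothing to prove.

Assume the claim for $j-1$. By (d), Definition 3.8 and induction on $t$, block $j$ of $W_t-W_0$ is zero for all $t\le(j-1)\ell$. Each later round increases its rank by at most $r$. For $t<j\ell$, its rank is therefore at most $r(\ell-1)\le R$. Property (c) completes the induction.

By (b), $\|\nabla f(W_t)\|>\varepsilon$ for all $t<K\ell$. Finally, (10) gives

$$K\ell\ge\frac{L\Delta}{64L_0\varepsilon^2}\Big(1+\frac{c_0\,s\log d}r\Big),$$

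which proves part 2. ∎
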